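# Harmonics in Noise: A Sharp Threshold for Discovering a Finite Group

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marchetti, Hillar, Kragic and Sanborn recover an unknown finite group from Gaussian pairs $(x,\ g\cdot x+\text{noise})$, and observe that their method fails abruptly as the noise grows. We ask how many pairs *any* method needs. For groups of order $n$ and noise level $\sigma$, the worst-case answer is asymptotically $N_*=\log n/\log(1+\min\{1,\sigma^{-2}\})$. With $(1+\varepsilon)N_*$ pairs, the multiplication table of every group can be recovered up to relabeling, together with almost all of its Fourier transform. For $\sigma\ge1$, we show that $(1-\varepsilon)N_*$ pairs reveal nothing about the group except its order and its proportion of involutions. For $\sigma<1$, the bound is attained by extraspecial groups, even without noise.

**Keywords:** symmetry discovery, Fourier features, all-or-nothing transitions

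## 1. Introduction and Related Work

Marchetti et al. (2024) proved that, for a broad class of models, invariance to a finite group forces the weights to be harmonics of that group. To turn this into a method for symmetry discovery, they train a Spectral Network (Sanborn et al., 2023) on pairs of signals related by hidden group elements, and read a multiplication table off its weights. When noise is added to the pairs, the accuracy of this procedure collapses within a narrow window.

Their theory starts from a network that is already nearly invariant, so it does not say when the data contain the group in the first place. We answer this question for the data model and the success criterion of their experiment.

Existing guarantees for symmetry discovery concern different observations. Mixon and Vose (2024) count the complete, noiseless orbits that determine a group. Soleymani et al. (2026) find a subgroup of bounded index in a known group from regression data. Sharon and Xu (2026) obtain high-noise minimax rates for detecting the symmetry of a signal when the acting group is known. In our setting the group is arbitrary, and each orbit is seen at only two points. To our knowledge, its sample complexity had not been determined, even up to constants.

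Statistically, the closest problem is Gaussian database alignment (Dai et al., 2019; Elimelech and Huleihel, 2023), where one permutation is shared by all samples. Here each sample has its own permutation, and only the group law links them. We borrow the cycle decomposition of second moments from this literature, and truncation from the all-or-nothing theorem for graph matching of Wu et al. (2022). Our rounding of approximate symmetries of an expander is a simple case of an idea of Kun and Thom (2019).

### 1.1 Overview of Results

**Informal Theorem 1** (Theorem 4 and Corollary 9). *Slightly more than $N_*$ pairs determine any group of order $n$ and approximately determine its Fourier transform. At no noise level can the constant be improved.*

Thus $\sigma=1$ is a critical level. Weaker noise has no first-order effect on the worst-case number of pairs, which is $\log_2 n$. Stronger noise increases it.

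**Informal Theorem 2** (Theorem 5 and Corollary 6). *For $\sigma\ge1$, slightly fewer than $N_*$ pairs look as if they came from unrelated random permutations, a certain fraction of which are involutions. No learner can then find a nontrivial harmonic of bounded dimension.*

## 2. Mathematical Background

### 2.1 Regular Groups and Harmonics

A subgroup $\Gamma\le S_n$ is *regular* if, in some labeling of $[n]=\{1,\dots,n\}$, it is a group acting on itself by left multiplication. Its centralizer is the regular group of right translations, whose centralizer is again $\Gamma$. An element of order $m$ in $\Gamma$ consists of $n/m$ cycles of length $m$.

Permutations act on $\mathbb C^n$ by $(\alpha\cdot x)_{\alpha s}=x_s$. For an irreducible representation $\rho$ of $\Gamma$ of dimension $d_\rho$, let $\Pi_\rho$ be the projection onto its isotypic component. This component has dimension $d_\rho^2$ and corresponds to one block of the Fourier transform. We write $\theta(G)$ for the fraction of elements of a group $G$ that have order two.

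### 2.2 The Data Model

**Definition 3.** Let $G$ have order $n$ and let $\sigma\ge0$. Draw a uniform bijection $\omega:[n]\to G$ and put $\Gamma=\omega^{-1}G\omega\le S_n$. Independently, draw uniform elements $g_1,\dots,g_N\in G$ and standard complex Gaussian vectors $x_j,\zeta_j\in\mathbb C^n$. The learner observes the pairs $(x_j,y_j)$, where
$$y_j=\alpha_j\cdot x_j+\sigma\zeta_j,\qquad \alpha_j=\omega^{-1}g_j\omega .$$
We denote their joint law by $P_G^N$.

Throughout, $\sigma$ and $\varepsilon\in(0,1)$ are fixed and $n\to\infty$. Constants $c,C>0$ may depend on fixed parameters, but never on $G$, $n$ or $N$. We write $\mathrm{TV}$ for total variation distance and set
$$N_*=\frac{\log n}{\log(1+\min\{1,\sigma^{-2}\})}.$$

## 3. Theoretical Results

All proofs are given in the Appendix. We begin with recovery.

**Theorem 4.** *Let $\sigma\ge0$ and $N\ge(1+\varepsilon)N_*$. There is an estimator $\hat\Gamma\le S_n$ such that, for every $G$ of order $n$, with probability $1-o(1)$,
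$$\hat\Gamma=\psi^{-1}\Gamma\psi$$
for a permutation $\psi$ moving $o(n)$ points.*

In particular $\hat\Gamma\simeq G$, so the table is exactly right up to relabeling. This is the success criterion of Marchetti et al. Moreover, in suitable bases of the representations, the Fourier matrices of $\hat\Gamma$ and $\Gamma$ agree in all but $o(n)$ columns.

For the converse, let $Q_\theta$ be the law of a single pair $(x,\alpha\cdot x+\sigma\zeta)$ in which $\alpha$ is, with probability $\theta$, a uniform involution without fixed points, and otherwise a uniform element of $S_n$. When $n$ is odd, only $\theta=0$ occurs.

**Theorem 5.** *Let $\sigma\ge1$ and $N\le(1-\varepsilon)N_*$. For every $G$ of order $n$,
$$\mathrm{TV}\big(P_G^N,\ Q_{\theta(G)}^{\otimes N}\big)=O(n^{-1/13}).$$
Hence any two groups of order $n$ satisfy $\mathrm{TV}(P_G^N,P_H^N)\le N|\theta(G)-\theta(H)|+O(n^{-1/13})$.*

It follows that Fourier features cannot emerge earlier, whatever the architecture or objective.

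**Corollary 6.** *Under the same hypotheses, every unit vector $w\in\mathbb C^n$ computed from the data satisfies
$$\mathbb E\sum_{\rho\neq1}d_\rho^{-2}\,\|\Pi_\rho w\|^4=O(n^{-1/26}).$$
For commutative $G$, the largest correlation of $w$ with a nontrivial harmonic therefore tends to zero in probability.*

### 3.1 Involutions

The dependence on $\theta(G)$ cannot be removed. It can be estimated to fixed accuracy from a number of pairs independent of $n$.

**Proposition 7.** *Let $\hat\theta=\frac1{nN}\sum_j\operatorname{Re}\big(\langle x_j,y_j\rangle^2\big)$. For all $t>0$,
$$\mathbb P\big(|\hat\theta-\theta(G)|>t+1/n\big)\le \frac{C}{Nt^2}+\frac Nn.$$*

### 3.2 Low Noise

For $\sigma<1$, the obstruction is algebraic.

**Proposition 8.** *Let $G_+$ and $G_-$ be the two extraspecial groups of order $n=2^{2m+1}$. For every $\sigma\ge0$,
$$\mathrm{TV}(P^N_{G_+},P^N_{G_-})\le C\sqrt{2^N/n}.$$*

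These groups have $2^{2m}\pm2^m-1$ involutions, so $|\theta(G_+)-\theta(G_-)|=2^{-m}$. Theorem 5 for $\sigma\ge1$ and Proposition 8 for $\sigma<1$ now give the following.

**Corollary 9.** *For every $\sigma\ge0$ and $N\le(1-\varepsilon)N_*$, we have $\mathrm{TV}(P^N_{G_+},P^N_{G_-})\to0$. The constant in Theorem 4 is thus optimal at every noise level.*

### 3.3 Examples

Let $\sigma\ge1$. For *any* two non-isomorphic groups of the same odd order, such as $C_{p^2}$ and $C_p\times C_p$, the best test passes from random guessing to near certainty at $N_*$. The same holds for the alternating group $A_m$ and the cyclic group of the same order, since both have $\theta=o(1/\log n)$. In contrast, a bounded number of pairs distinguishes a dihedral group from a cyclic one with probability $0.99$.

The Power-Spectral objective of Marchetti et al. depends on the weights $W$ only through $WW^\dagger$ and the values of $W$ on the data and on the identity coordinate. It is therefore unchanged by $W\mapsto WU$, for any unitary $U$ fixing these $2N+1$ vectors. So this objective cannot single out the Fourier transform from $o(n)$ pairs, although $O(\log n)$ pairs already carry the information.

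## 4. Conclusions, Limitations, and Future Work

We located the number of noisy pairs at which a finite group and its harmonics become learnable. For $\sigma\ge1$, we also described everything that is visible before that point.

Our estimator uses exhaustive search, and we do not know whether an efficient algorithm can approach $N_*$. For $\sigma<1$ we determine only the worst case, and particular groups may be easier. Finally, the results are asymptotic, so they do not predict the numerical transition that Marchetti et al. report for groups of order five and six.

## References

- R. Ahlswede, A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inf. Theory*, 2002.
- N. Alon, J. Spencer. *The Probabilistic Method*. Wiley, 2016.
- D. Christofides, K. Markström. Expansion properties of random Cayley graphs and vertex transitive graphs via matrix martingales. *Random Struct. Algorithms*, 2008.
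- O. Dai, D. Cullina, N. Kiyavash. Database alignment with Gaussian features. *AISTATS*, 2019.
- D. Elimelech, W. Huleihel. Phase transitions in the detection of correlated databases. *ICML*, 2023.
- G. Kun, A. Thom. Inapproximability of actions and Kazhdan's property (T). Preprint, 2019.
- M. Larsen, A. Shalev. Characters of symmetric groups: sharp bounds and applications. *Invent. Math.*, 2008.
- I. Macdonald. *Symmetric Functions and Hall Polynomials*. Oxford, 1995.
- G. L. Marchetti, C. Hillar, D. Kragic, S. Sanborn. Harmonics of learning: universal Fourier features emerge in invariant networks. *COLT*, 2024.
- D. Mixon, B. Vose. Recovering a group from few orbits. arXiv:2411.17434, 2024.
- L. Pyber. Enumerating finite groups of given order. *Ann. of Math.*, 1993.
- S. Sanborn, C. Shewmake, B. Olshausen, C. Hillar. Bispectral neural networks. *ICLR*, 2023.
- N. Sharon, S. Xu. Distribution-free symmetry detection in multi-reference alignment at low SNR. arXiv:2611.11872, 2026.
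- A. Soleymani, B. Tahmasebi, P. Jaillet, S. Jegelka. Efficient learning and symmetry discovery under exact invariances. arXiv:2609.07031, 2026.
- Y. Wu, J. Xu, S. Yu. Settling the sharp reconstruction thresholds of random graph matching. *IEEE Trans. Inf. Theory*, 2022.

## Appendix A. Proofs of Theoretical Results

### A.1 Likelihood Ratios

In Sections A.1–A.5 we assume $\sigma\ge1$ and divide each $y_j$ by $\sqrt{1+\sigma^2}$. Put
$$r=(1+\sigma^2)^{-1}\le\tfrac12,\qquad I=-\log(1-r),$$
so that $N_*=(\log n)/I$. Let $\mathbb E_0$ denote expectation when all coordinates are independent standard Gaussians. Densities are taken relative to this law.

Let $\phi(a,b)$ be the density of two standard complex Gaussians with correlation $\sqrt r$. A pair generated by a permutation $\alpha$ has density $L_\alpha=\prod_s\phi(x_s,y_{\alpha s})$. By Mehler's formula, the operator with kernel $\phi$ has eigenvalues $r^{d/2}$ with multiplicity $d+1$, for $d\ge0$. Its $2\ell$-th power has trace $(1-r^\ell)^{-2}$, so
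$$\mathbb E_0[L_\alpha L_\beta]=K(\alpha^{-1}\beta),\qquad K(h)=\prod_{\text{cycles }c\text{ of }h}(1-r^{|c|})^{-2}.\tag{1}$$

For a tuple $\alpha=(\alpha_1,\dots,\alpha_N)$, we also write $L_\alpha$ for the product density of $N$ pairs. The *$\alpha$-edge* $(s,j)$ joins $s$ to $\alpha_js$. For a set $E$ of such edges, let $Z_E=\sum_{(s,j)\in E}\log\phi(x_{j,s},y_{j,\alpha_js})$. Under $L_\alpha$ the summands are i.i.d. and subexponential with mean $I$. Bernstein's inequality gives
$$\mathbb P\big(\big|Z_E-I|E|\big|>t\big)\le2\exp\big(-c\min\{t,t^2/|E|\}\big).\tag{2}$$

Given a second tuple $\beta$, an edge *agrees* if $\alpha_js=\beta_js$. These edges form the *agreement graph*. Let $X_\ell$ be the total number of $\ell$-cycles of the permutations $\alpha_j^{-1}\beta_j$, so that $X_1$ counts agreeing edges. Define
$$Y=\sum_\ell a_\ell X_\ell,\qquad a_\ell=\min\{1,2^{2-\ell}\}.$$
By convexity, $-2\log(1-r^\ell)\le2r^{\ell-1}I\le a_\ell I$ for $\ell\ge2$. Suppose that $E$ consists of agreeing edges. Removing their factors from $L_\alpha$ changes the contribution of each in (1) from $e^{2I}$ to $1$. Hence
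$$\mathbb E_0\big[e^{-Z_E}L_\alpha L_\beta\big]\le e^{I(Y+X_1-2|E|)}.\tag{3}$$

Call a tuple *simple* if no $\alpha_j$ has a fixed point and $\alpha_is\ne\alpha_j^{\pm1}s$ for all $s$ and all $i\ne j$. Any two points are then joined by at most two $\alpha$-edges. The tuple in Definition 3 is simple with probability $1-O(N^2/n)$.

### A.2 Counting Cycles

Both theorems rest on the following estimate.

**Lemma 10.** *Let $\alpha,\gamma$ be simple $N$-tuples, let $\pi\in S_n$ be uniform, and put $\beta_j=\pi^{-1}\gamma_j\pi$. Let $v$ and $u$ count the points in components of the agreement graph of size at least two and at least three, respectively. Fix $A,\kappa>0$.*

1. *If $N=1$, then $\mathbb E e^{AY}\le C$.*
2. *If $\kappa N\le(1-\varepsilon)\log n$, then $\mathbb Ee^{\kappa Y+Av}\le n^C$ and $\mathbb E\,n^{u/4}\le2$ for large $n$.*

*Proof.* **Step 1: witnesses.** An $\ell$-cycle of $\alpha_j^{-1}\beta_j$ gives a closed walk
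$$s_1\xrightarrow{\beta_j}t_1\xrightarrow{\alpha_j^{-1}}s_2\xrightarrow{\beta_j}\cdots\xrightarrow{\beta_j}t_\ell\xrightarrow{\alpha_j^{-1}}s_1,$$
with distinct *sources* $s_i$ and distinct *targets* $t_i$. Each point lies on at most $2N$ such walks. Each $\alpha$-edge or $\beta$-edge lies on exactly one.

If all $2\ell$ points are distinct, call this walk the *witness* of the cycle. Otherwise, take a shortest closed subwalk. Its length is odd and at least three, so its first and last steps are of the same kind. Delete its base point, merge these two steps into $\beta_j^2$ or $\alpha_j^{-2}$, and call the result the witness. This case requires $\ell\ge3$, since the complementary subwalk also has length at least three.

A witness thus has distinct points and alternating steps, at most one of which is doubled. Its *label* at a point consists of $j$ and the word of steps read from that point. There are at most $6N\ell^2$ labels of length at most $2\ell$.

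**Step 2: certificates.** Say that the point $s$ lies on *row* $s$ and *column* $\pi(s)$. Fix an order on these $2n$ *lines*. A *certificate* of size $R$ and depth $\ell$ is a set of $R$ lines, each carrying a label of length at most $2\ell$. It is *satisfied* if each label, started at the point on its line, describes a closed walk through distinct points, none of which lies on a later line of the certificate. We claim that
$$\mathbb P(\text{a given certificate is satisfied})\le(8e\ell/n)^R.\tag{4}$$

Process the lines in order, revealing $\pi$ only as needed. The $\alpha$-steps act on rows, and the $\beta$-steps on columns, by known permutations. From a row, traverse the walk in the direction that begins with an $\alpha$-step. From a column, begin with a $\beta$-step. This reveals the other points of the walk one at a time. We abort if one of them lies on the current line or a later line of the certificate.

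The last step prescribes the missing coordinate of the starting point, which is still uniform among the unrevealed values. At stage $i$ there are at least $\max\{n-2\ell R,(R-i+1)/2\}$ such values. The probability is therefore at most $(2/n)^R$ if $R\le n/(4\ell)$, and at most $2^R/R!\le(8e\ell/n)^R$ otherwise.

**Step 3: covered points.** Suppose that a family of witnesses of $\ell$-cycles covers $k$ points. A minimal covering subfamily has at least $k/(2\ell)$ members, each with a point belonging to no other member. Choosing either line of each such point gives a satisfied certificate.

Let $v_\ell$ count the points covered by all witnesses of $\ell$-cycles, so $v_1=v$. By (4),
$$\mathbb P\big(\lceil v_\ell/(2\ell)\rceil=R\big)\le\binom{2n}R(6N\ell^2)^R(8e\ell/n)^R\le\frac{(CN\ell^3)^R}{R!}.$$
Thus $\mathbb Ee^{tv_\ell}\le\exp(CN\ell^3e^{2t\ell})$ for $t\ge0$. Put $\Lambda=\sum_\ell2^{-\ell}\ell^4v_\ell$. Hölder's inequality with weights $\frac13(\frac34)^\ell$ gives
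$$\mathbb Ee^{A'\Lambda}\le e^{CN}\qquad\text{for every fixed }A'.\tag{5}$$
If $N=1$, then $X_\ell\le v_\ell$ and so $Y\le4\Lambda$. This proves part 1.

**Step 4: the core.** Fix a small $\eta>0$ and then a large constant $m$. For each $\ell$, while some point lies on at least one but fewer than $m\ell^4$ of the remaining witnesses of $\ell$-cycles, discard those witnesses. The discarded cycles contribute at most $4m\Lambda$ to $Y$. Call the surviving witnesses the *core*, and let $V_\ell$ be the set covered by the core witnesses of $\ell$-cycles. It is empty unless $m\ell^4\le2N$, which forces $\ell\le N$.

Each witness has an undoubled step at each of its points. The graph of $\alpha$- and $\beta$-edges on $V_\ell$ therefore gives every point at least $d=m\ell^4/4$ distinct neighbors. Such a graph has a dominating set of relative size at most $(1+\log(d+1))/(d+1)$ (Alon and Spencer, 2016, Theorem 1.2.2). For large $m$ this is at most $\eta/\ell^3$. Let $D$ be the union of these dominating sets.

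Every core point lies on a line of a point of $D$, or on the image of such a line under some $\alpha_j^{\pm1}$ (for rows) or $\gamma_j^{\pm1}$ (for columns). *Designate* one such line for each core point. Let $R$ be the largest size of a satisfied certificate of depth $N$ on designated lines. Step 3 gives $R\ge|V_\ell|/(2\ell)$, whence $|D|\le4\eta R$.

To specify this certificate, choose the lines of $D$, then $R$ lines among at most $8\eta R(2N+1)$ candidates, and then the labels. Since $N=O(\log n)$, we obtain for large $n$
$$\mathbb P(R=t)\le(2n+1)^{8\eta t}(CN)^t(6N^3)^t(8eN/n)^t\le n^{-(1-9\eta)t}.\tag{6}$$

**Step 5: the sharp constant.** We claim that, for every $\pi$,
$$Y\le\frac{NR}{1-2\eta}+C\Lambda.\tag{7}$$
Mark each core point independently with probability $\eta$, and order the core points by their designated lines. Let $U$ consist of the points that are the last unmarked point of some core witness. Then $U$ gives a satisfied certificate, so
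$$\sum_{c\in\text{core}}|c\cap U|\le2N|U|\le2NR.\tag{8}$$
A core witness $c$ of a cycle of length $\ell\ge3$ satisfies $\mathbb E|c\cap U|\ge1-\eta\ge2(1-\eta)a_\ell$.

Call the other core witnesses *short*. For a short witness $c$ and $P\in c$, let $\Delta$ be the set of its sources or the set of its targets, whichever contains $P$. Fix $b$ with $(1-\eta^3)^b\le\eta$. Call $(P,c)$ *good* if some $b$ short witnesses through $P$ are pairwise disjoint outside $\Delta$. In that case, with probability at least $1-2\eta$, the point $P$ is unmarked and one of these witnesses is entirely marked outside $\Delta$. Then $\Delta$ meets $U$.

Only boundedly many pairs at a given $P$ fail to be good. Indeed, take a maximal family of short witnesses through $P$ that are disjoint outside $P$. If it has at least $b$ members, all pairs at $P$ are good. Otherwise, every short witness through $P$ contains one of at most $3b$ points $P'\ne P$.

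For a given $P'$, at most four of these witnesses have $P'$ adjacent to $P$. The rest have $\Delta=\{P,P'\}$. Their two other points are adjacent to $P$, so each meets at most six of the rest outside $\Delta$. If there are at least $7b$ of them, a greedy choice shows that all are good. Hence at most $3b(4+7b)$ pairs at $P$ fail.

Apart from $C(v_1+v_2)\le C\Lambda$ exceptions, every short witness is therefore good at a source and at a target, and satisfies $\mathbb E|c\cap U|\ge2(1-2\eta)$. Averaging (8) over the marks proves (7).

Choose $\eta$ and $p>1$ with $p(1-\varepsilon)/(1-2\eta)<1-9\eta$. By (6), $\mathbb Ee^{p\kappa NR/(1-2\eta)}$ is bounded. Now (5), (7) and Hölder's inequality give $\mathbb Ee^{\kappa Y+Av}\le n^C$.

**Step 6: large components.** Along an agreeing edge, $\pi(\alpha_js)=\gamma_j\pi(s)$. If $u=t$, the components counted by $u$ have a spanning forest with at most $t/3$ trees. Specify its shape as a plane forest, the index and direction of each edge, and the row and column of each root. This prescribes $\pi$ at $t$ points, so
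$$\mathbb P(u=t)\le4^t(2N)^tn^{2t/3}(e/n)^t.$$
Summing against $n^{t/4}$ finishes the proof. ∎

### A.3 Proof of Theorem 4

By adding noise and discarding pairs, we may assume $\sigma\ge1$ and $N=\lceil(1+\varepsilon)(\log n)/I\rceil$. A *candidate* is a regular subgroup of $S_n$ together with a simple tuple $\beta$ of its elements. Let $\hat\Gamma$ be the group of a candidate maximizing $L_\beta$.

**Most edges agree.** There are $n^{O(\log^2n)}$ groups of order $n$ (Pyber, 1993). Every candidate is thus the conjugate, by some $\pi\in S_n$, of one of $e^{O(\log^3n)}$ models $(H,\gamma)$. Condition on the true tuple $\alpha$, which we may assume is simple.

The set of agreeing edges is determined by the model and a spanning forest of the agreement graph. Indeed, each tree determines elements $h_s\in H$ with $\pi(s)=h_s\pi(\text{root})$, and an edge between its points agrees exactly when $h_{\alpha_js}=\gamma_jh_s$. There are at most $(2N+1)^n$ forests, so only $e^{o(nN)}$ agreement sets occur. By (2), for fixed $\eta>0$, the event $\mathcal T$ that all these sets satisfy $|Z_E-I|E||\le\eta nN$ has probability $1-o(1)$.

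On $\mathcal T$ we have $L_\alpha\ge e^{(I-\eta)nN}$. Markov's inequality and (3) give, for each candidate,
$$\mathbb P(\mathcal T,\ L_\beta\ge L_\alpha)\le e^{-(I-\eta)nN}\,\mathbb E_0[1_{\mathcal T}L_\alpha L_\beta]\le e^{-I(nN-Y)+2\eta nN}.\tag{9}$$

Fix $\delta>0$. If $X_1\le(1-\delta)nN$, then $nN-Y\ge\delta nN/2$, because $Y\le X_1+(nN-X_1)/2$. Put $\kappa=(1-\eta)I/(1+\varepsilon)$. Lemma 10, with $\eta/2$ in place of $\varepsilon$, gives for each model
$$\sum_\pi e^{-\kappa(nN-Y)}\le n!\,n^{-(1-\eta)n+C}\le n^{\eta n+C}.$$
The sum of (9) over all candidates with $X_1\le(1-\delta)nN$ is therefore at most
$$\exp\Big(\eta n\log n+2\eta nN-\frac{\varepsilon I\delta}{2(1+\varepsilon)}nN+O(\log^3n)\Big).$$
This tends to zero for small $\eta$. With high probability, the maximizer agrees with $\alpha$ on all but a fraction $\delta$ of the edges.

**Expansion.** We recall the argument for the Alon–Roichman theorem with the constant of Christofides and Markström (2008). Identify $[n]$ with $G$ through $\omega$. On vectors of sum zero, the operators $(2+g_j+g_j^{-1})/4$ are i.i.d., lie between $0$ and $1$, and have mean $1/2$. By Ahlswede and Winter (2002), their average has an eigenvalue above $a\in(1/2,1)$ with probability at most $ne^{-N\mathrm{KL}(a\|1/2)}$.

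Here $N\ge(1+\varepsilon)\log_2n$, and the binary divergence $\mathrm{KL}(a\|1/2)$ tends to $\log2$ as $a\to1$. The probability is thus $o(1)$ for some fixed $a<1$. Apply this spectral gap to the indicators of the level sets of a function $f$ on $G$. If $f(g_js)\ne f(s)$ on at most a fraction $2\delta$ of the edges, it follows that $f$ is constant outside a fraction $\delta'=\delta/(1-a)$ of the points.

**Rounding.** Let $\tau$ centralize $\hat\Gamma$. Whenever $(s,j)$ and $(\tau s,j)$ both agree, we have $\tau(g_js)=g_j\tau(s)$. Taking $f(s)=s^{-1}\tau(s)$ shows that $\tau$ is within normalized Hamming distance $\delta'$ of a right translation $\bar\tau$.

Distinct elements of a regular group are at distance $1$. If $3\delta'<1$, the map $\tau\mapsto\bar\tau$ is therefore an injective homomorphism, and hence an isomorphism between the two centralizers. By averaging, some $s_0$ satisfies $\tau s_0=\bar\tau s_0$ for all but $\delta'n$ elements $\tau$. Define $\psi(\tau s_0)=\bar\tau s_0$. This permutation moves at most $\delta'n$ points and satisfies $\psi\tau\psi^{-1}=\bar\tau$. Taking centralizers gives $\psi\hat\Gamma\psi^{-1}=\Gamma$. Since $\delta$ is arbitrary, the theorem follows. ∎

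### A.4 Proof of Theorem 5

We first treat a single pair.

**Lemma 11.** *Let $\alpha$ be uniform in a conjugacy class of $S_n$ with no cycles of length one or two. The law of the pair it generates is within $O(n^{-1/8})$ of $Q_0$ in total variation.*

*Proof.* Let $\xi$ be the sequence containing $r^d$ with multiplicity $d+1$, for $d\ge0$. By (1), $K$ is a product of power sums of $\xi$. Frobenius' formula gives $K=\sum_{\lambda\vdash n}s_\lambda(\xi)\chi_\lambda$, where the Schur functions $s_\lambda(\xi)$ are nonnegative. The squared $L^2$ distance between the two densities is therefore
$$\sum_{\lambda\ne(n)}s_\lambda(\xi)\,\frac{\chi_\lambda(\alpha)^2}{\chi_\lambda(1)}.$$
Littlewood's identity (Macdonald, 1995, I.5) reads
$$\sum_\lambda s_\lambda(\xi)z^{|\lambda|}=\prod_i(1-z\xi_i)^{-1}\prod_{i<j}(1-z^2\xi_i\xi_j)^{-1}=\frac{\Psi(z)}{1-z}.$$
Here $\Psi$ has nonnegative coefficients and $\Psi(1)<\infty$, so $\sum_{\lambda\vdash n}s_\lambda(\xi)\le C$.

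For permutations with no cycles shorter than three, Larsen and Shalev (2008) prove $|\chi_\lambda(\alpha)|\le\chi_\lambda(1)^{1/3+o(1)}$ uniformly. Nonlinear characters have degree at least $n-1$ for $n\ge5$, so together they contribute $O(n^{-1/4})$. The sign character contributes at most $(\sum_i\xi_i)^n/n!$. ∎

Now fix an identification of the set $G$ with $[n]$, so that $\omega$ is uniform in $S_n$. Define
$$F(\pi)=\operatorname*{avg}_{g,g'\ne1}K(g^{-1}\pi^{-1}g'\pi).$$

**Lemma 12.** *For uniform $\pi$ and each fixed $k\ge2$, we have $\|F-\mathbb EF\|_k\le n^{-1/5}$ for large $n$.*

*Proof.* We may take $k$ to be an integer. Reveal $\pi(1),\pi(2),\dots$ in turn. The $i$-th martingale difference is a conditional expectation of $F(\pi)-F(\pi\circ(i\ i'))$, with $i'$ uniform in $\{i,\dots,n\}$. Burkholder's inequality gives
$$\|F-\mathbb EF\|_k\le C\sqrt n\max_{\tau=(a\ b)}\|F(\pi)-F(\pi\tau)\|_k.\tag{10}$$

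Fix $g,g'$. The cycles whose walks avoid $a$ and $b$ are the same for $\pi$ and $\pi\tau$. There are at most four other cycles for each. Let $B$ be the event that, for $\pi$, one of these has length at most $\ell_0=\lceil\log_2n\rceil$. Deleting their factors decreases $K$ by at most $8K(1/n+1_B)$. The analogous bound holds for $\pi\tau$, which is also uniform.

Since $K\le e^{2IY}$, all moments of $K$ are bounded by Lemma 10(1). Let $q(\pi)$ be the fraction of pairs $(g,g')$ for which $B$ occurs. Then $\operatorname{avg}(K1_B)\le(\operatorname{avg}K^4)^{1/4}q^{3/4}$, so
$$\|F(\pi)-F(\pi\tau)\|_k\le C\big(1/n+\|q\|_{2k}^{3/4}\big).$$

To bound $q$, fix the starting point ($a$ or $b$) and its role (source or target). Reveal that point. Then follow the walks of $2k$ independent pairs $(g,g')$ in turn, stopping each after $2\ell_0$ steps or when it meets a revealed point.

The first step of each walk goes to a uniform line among $n-1$, because $g$ and $g'$ are fresh. Each later step translates a newly revealed coordinate, uniform among $n-O(\ell_0)$ values, by a nonidentity element. Given the past, each walk therefore meets a revealed point with probability $O(\ell_0^2/n)$. Closing up requires such a meeting, so $\|q\|_{2k}=O(\ell_0^2/n)$. Hence (10) is at most $n^{-1/4+o(1)}$. ∎

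*Proof of Theorem 5.* Fix $t<N$ and let $\mathcal D$ be the first $t$ pairs. It suffices to show that the law of the next pair given $\mathcal D$ is, on average, within $O(n^{-1/12})$ of $Q_{\theta(G)}$. Summing over $t$ then proves the theorem.

By convexity, we may also condition on $g_1,\dots,g_t$. At a cost of $O(N^2/n)$, assume that they form a simple tuple and that $g_{t+1}\ne1$. Let $L^\omega$ be the density of $\mathcal D$ given $\omega$, and put $L=\mathbb E_\omega L^\omega$.

**Truncation.** Choose $p>1$ with $p^2(1-\varepsilon)<1$, let $p'$ be its conjugate exponent, and put $\eta=1/(4pp')$. Write $E(S)$ for the set of $\alpha$-edges inside $S$. Let $\mathcal T_\omega$ be the event that
$$Z_{E(S)}\le I|E(S)|+\eta|S|\log n$$
for every set $S$ of at least $m_0$ points that is connected by $\alpha$-edges. There are at most $n(8N)^s$ connected sets of size $s$. By (2), each fails with probability at most $2n^{-cs}$. For a large constant $m_0\ge3$, the event $\mathcal T_\omega$ thus fails with probability at most $1/n$ under $L^\omega$.

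The quantity $J(\pi)=\mathbb E_0[1_{\mathcal T_\omega}L^\omega L^{\pi\omega}]$ does not depend on $\omega$, so take $\omega=1$. Then $\alpha_j=g_j$ and $\beta_j=\pi^{-1}g_j\pi$. An edge agrees exactly when $s^{-1}\pi(s)$ has the same value at both ends. Each component $S$ of the agreement graph therefore contains all of $E(S)$.

Let $E$ be the set of edges in components of size at least $m_0$. Then $X_1-|E|\le m_0v$, and (3) gives
$$J(\pi)\le e^{IY+Im_0v}\,n^{\eta u}.$$
Hölder's inequality and Lemma 10(2), with $\kappa=p^2I$, yield $\|J\|_p\le n^C$.

**Prediction.** Given $\omega$, the next pair has density $M_\omega=\operatorname{avg}_{g\ne1}L_{\omega^{-1}g\omega}$. Put $M=\mathbb E_\omega M_\omega$. By Lemma 11, the law with density $M$ is within $O(n^{-1/8})$ of $Q_{\theta(G)}$. By (1),
$$\mathbb E_0\big[(M_\omega-M)(M_{\pi\omega}-M)\big]=F(\pi)-\mathbb EF.\tag{11}$$

Let $\nu$ be the posterior law of $\omega$. Let $\nu'$ be its restriction to those $\omega$ for which $\mathcal T_\omega$ holds, and set $\nu'=0$ when $L<1/n$. The expected mass removed is at most $2/n$.

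Let $\mu$ be the image of $\nu'\otimes\nu'$ under $(\omega,\omega')\mapsto\omega'\omega^{-1}$, averaged over $\mathcal D$. It has mass at most one. Its density relative to the uniform law is at most
$$\mathbb E_\omega\mathbb E_0\big[1_{L\ge1/n}1_{\mathcal T_\omega}L^\omega L^{\pi\omega}/L\big]\le nJ(\pi).$$
By (11), Jensen's and Hölder's inequalities, and Lemma 12,
$$\mathbb E\Big\|\int(M_\omega-M)\,d\nu'\Big\|_2^2\le\Big(\int|F-\mathbb EF|^k\,d\mu\Big)^{1/k}\le(n\|J\|_p)^{1/k}\|F-\mathbb EF\|_{kp'}\le n^{-1/6}$$
for a sufficiently large fixed $k$. Hence $\mathbb E\|\int M_\omega\,d\nu-M\|_1\le n^{-1/12}+4/n$, as required. ∎

### A.5 Proof of Corollary 6

Subtracting the mean of $w$, we may assume $\sum_sw_s=0$ and $\|w\|\le1$. The average of $(\alpha\cdot w)(\alpha\cdot w)^\dagger$ over $\Gamma$ has a block of size $d_\rho^2$ and trace $\|\Pi_\rho w\|^2$ for each $\rho$. Computing its squared Frobenius norm gives
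$$\sum_\rho d_\rho^{-2}\|\Pi_\rho w\|^4\le\operatorname*{avg}_{\alpha\in\Gamma}|\langle w,\alpha\cdot w\rangle|^2.$$

For one further pair $(x,y)$ generated by $\alpha$, the statistic $|\langle w,x\rangle|^2|\langle w,y\rangle|^2-\|w\|^4$ has conditional mean $r|\langle w,\alpha\cdot w\rangle|^2$ and bounded second moment. By Theorem 5 for $N+1$ pairs, its means under $P_G^{N+1}$ and $Q_{\theta(G)}^{\otimes(N+1)}$ differ by $O(n^{-1/26})$.

Under the second law, $\alpha$ is independent of $w$, and
$$\mathbb E_\alpha|\langle w,\alpha\cdot w\rangle|^2=\sum_{s,s',t,t'}\mathbb P(\alpha s=s',\ \alpha t=t')\,\bar w_{s'}w_sw_{t'}\bar w_t .$$
Each probability is at most $1/(n-1)$ and depends only on which indices coincide. By inclusion–exclusion, the sum of the monomials over each coincidence pattern is a bounded combination of products of sums $\sum_sw_s^a\bar w_s^b$ with $a+b\ge1$. These sums have modulus at most one, so the expectation is $O(1/n)$. ∎

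### A.6 Proof of Proposition 7

Here $y_j$ is not rescaled. Wick's formula gives $\mathbb E[\langle x_j,y_j\rangle^2\mid\alpha_j]=(\operatorname{tr}\alpha_j)^2+\operatorname{tr}\alpha_j^2$. For $g_j\ne1$, this is $n$ if $g_j^2=1$ and zero otherwise. In that case $n^{-1/2}\langle x_j,y_j\rangle$ is also a Gaussian polynomial of degree two with second absolute moment $1+\sigma^2$, so its fourth moment is bounded by hypercontractivity.

Condition on $\omega$ and on all $g_j\ne1$, which fails with probability at most $N/n$. Then $\hat\theta$ has mean $\theta(G)n/(n-1)$ and variance at most $C/N$. Chebyshev's inequality concludes the proof. ∎

### A.7 Proof of Proposition 8

Each group has center $\{1,z\}$ and central quotient $\mathbb F_2^{2m}$. Squares and commutators are given by $g^2=z^{q(\bar g)}$ and $[g,h]=z^{B(\bar g,\bar h)}$, where $q$ is a quadratic form with nondegenerate polar form $B$.

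The subgroup generated by the $g_j$ acts freely, and the labeling is uniform. Given the $g_j$, the law of the data therefore depends only on $n$, $\sigma$ and the relations among them. Except with probability $2^{N-2m}$, the vectors $\bar g_j$ are linearly independent. The relations are then determined by the bits $q(\bar g_j)$ and $B(\bar g_i,\bar g_j)$.

Given linearly independent $\bar g_1,\dots,\bar g_{j-1}$, consider the $j$ new bits involving $\bar g_j$. A nonempty sum of them that omits $q(\bar g_j)$ is unbiased. Each of the other $2^{j-1}$ sums has bias $\pm2^{-m}$, since $B$ is nondegenerate. By Parseval's identity, the new bits are within $2^{(j-1)/2-m}$ of uniform in total variation. Summing over $j$, the whole array of bits is within $O(2^{N/2-m})$ of uniform for both groups, which proves the claim. ∎
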